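# Safe Online Convex Optimization under Many Noisy Constraints: The Minimax Regret Is $\widetilde\Theta(T^{5/8})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the dimension-free minimax regret of safe online convex optimization with many unknown convex constraints. The learner receives noisy values and noisy subgradients of $m$ constraints at the point it plays. With high probability, it must never play an infeasible point. We give a polynomial-time algorithm, Safe-ChordGD, with regret $\widetilde O(T^{5/8})$. The bound is independent of the dimension and polylogarithmic in $m$. We prove a matching lower bound that uses linear losses and $O(T^{1/4})$ smooth constraints. More generally, for value noise $\sigma$ and comparators of path length $P$, the minimax regret is $\widetilde\Theta\big(\sqrt{(1+P)T}+\sigma^{1/4}(1+P)^{3/8}T^{5/8}\big)$. We also obtain matching bounds for strongly convex losses.

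## I. Introduction

In online convex optimization (OCO), a learner repeatedly chooses an action and is charged an adversarial convex loss [1]. In safe OCO, every action must also satisfy constraints that the learner does not know in advance. Such constraints are learned from measurements, and a measurement can be taken only at a point that is already safe.

Regret of order $\sqrt T$ is attainable when the constraints are linear and the measurements are noisy [3]. It is also attainable when the constraints are nonlinear and the measurements are exact [4], [5]. In the first case, a measurement at one point describes the constraint everywhere. In the second, a single measurement certifies a neighborhood of the current action. Neither fact survives when the constraints are both nonlinear and noisy.

A physical system often has many such constraints, for instance one for each component. With exact feedback they can be replaced by their maximum. With noisy feedback this reduction fails, because the learner cannot tell which constraint attains the maximum. This paper answers the following question: *what is the best regret of a safe learner, if the bound may not depend on the dimension and may depend only logarithmically on the number of constraints?*

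**Main Contributions:**

1. We give a safe algorithm with regret $\widetilde O(T^{5/8})$ against an adaptive adversary. It needs no smoothness and makes one projection onto the known action set per round.
2. We prove that every safe learner has regret $\Omega(T^{5/8})$, even with linear losses that are fully observed.
3. We extend both bounds to obtain the optimal dependence on the value noise, on the path length of the comparator, and on the strong convexity of the losses.

The algorithm measures the constraints along chords between its present and past iterates. These chords are safe by convexity. The error and the cost of the measurements are controlled by one quadratic functional of the trajectory. A gradient step with memory subtracts this same functional from the regret.

**Related Work:** For linear constraints with noisy values, Chaudhary and Kalathil [2] obtained regret $\widetilde O(dT^{2/3})$. Hutchinson, Chen and Alizadeh [3] improved this to $\widetilde O(d\sqrt T)$, with logarithmic dependence on $m$. Dynamic regret under linear constraints is studied in [6]. Hutchinson and Alizadeh treat nonlinear constraints with exact feedback [4], [5], and ask in [4] whether safe OCO remains possible with less constraint information.

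The noisy first-order oracle that we use is that of Usmanova et al. [7], specialized to bounded unbiased gradients. They minimize one fixed smooth convex loss under $m$ smooth constraints with $\widetilde O(\varepsilon^{-6})$ safe queries. Work on stochastic constraints [8], [9] bounds the cumulative violation and permits unsafe rounds. Aggarwal [10] proves impossibility results for hard violation with noisy constraint values. Our positive results rely on fixed constraints and a known strictly safe action. Table I compares the safe OCO results.

Several of our tools are known.

- Conservative bandit algorithms explore through convex combinations with a safe action [11], [12].
- Radial scaling toward an interior point appears in [3], [13].
- We use the suffix-averaging identity from last-iterate analysis [14].
- A gradient at a random point of a segment estimates a difference of values, as in [15].
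- Mixing past iterates goes back to [16], and negative movement terms in regret bounds are exploited in [17].

The new steps are the matching of the estimator to the memory of the update, and the lower bound construction.

**Table I.** Regret with safety in every round.

| Work | Constraints | Constraint feedback | Regret |
|---|---|---|---|
| [2] | $m$, linear | noisy values | $\widetilde O(dT^{2/3})$ |
| [3] | $m$, linear | noisy values | $\widetilde O(d\sqrt T)$ |
| [4] | smooth, strongly convex | exact values at $d+1$ points | $O(d\sqrt T)$ |
| [5] | convex | exact value and subgradient | $O(\sqrt T)$ |
| **This work** | $m$, convex | noisy values and subgradients | $\widetilde\Theta(T^{5/8})$ |

## II. Problem Setting

### A. Safe OCO with Noisy Constraints

The learner knows a closed convex set $\mathcal X\subset\mathbb R^d$ and a horizon $T\ge2$. Unknown functions $g_1,\dots,g_m$ on $\mathcal X$ define the safe set
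$$\mathcal C=\{x\in\mathcal X: g_i(x)\le0\text{ for all }i\}.$$
In round $t$, the learner plays $x_t\in\mathcal X$. The adversary, who sees the history and $x_t$, chooses a loss $f_t$ and reveals a subgradient $\nabla_t$ of $f_t$ at $x_t$. The learner then receives a value estimate $v_{t,i}$ and a subgradient estimate $h_{t,i}$ of every $g_i$ at $x_t$.

A learner is *$\delta$-safe* if, on every instance satisfying the assumptions below, all its actions lie in $\mathcal C$ with probability at least $1-\delta$. For an integer $P\in[0,T-1]$, its regret is
$$\mathcal R_T=\sup\Big\{\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big):\ u_t\in\mathcal C,\ \sum_{t<T}\|u_{t+1}-u_t\|\le P\Big\}.$$
The case $P=0$ is the usual static regret.

### B. Preliminaries

**Notations:** Norms are Euclidean, $\Pi$ denotes projection, and subgradients are taken relative to $\mathcal X$. We write
$$S=1+P,\qquad L=\ln(8mT^2/\delta),\qquad \pi_l=\frac1{l(l+1)}.$$
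The symbol $\mathbb E_{t}$ denotes expectation given everything up to the end of round $t$. The letters $C,c$ denote positive universal constants.

**Assumption 1.** The set $\mathcal X$ has diameter at most 1. All $f_t$ and $g_i$ are convex and 1-Lipschitz, and $\|\nabla_t\|\le1$. The losses are $\alpha$-strongly convex for a known $\alpha\in[0,1]$.

The unit bounds are a normalization, and $\alpha=0$ allows arbitrary convex losses.

**Assumption 2.** The learner knows a baseline action $x_b\in\mathcal X$ and a number $\gamma\in(0,1]$ such that $g_i(x_b)\le-\gamma$ for all $i$.

A strictly safe starting point is also assumed in [2]–[4], [7].

**Assumption 3.** Condition on everything that precedes the constraint feedback of round $t$. Then $v_{t,i}-g_i(x_t)$ is centered and $\sigma$-sub-Gaussian for a known $\sigma\in[0,1]$. Moreover, $\|h_{t,i}\|\le1$, and the mean $\bar h_{t,i}$ of $h_{t,i}$ is a subgradient of $g_i$ at $x_t$.

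The noise may depend on the action. It may also be correlated across constraints, and between values and subgradients.

## III. Proposed Safe-ChordGD Algorithm

Translate $\mathcal X$ so that $x_b=0$. The algorithm keeps an iterate $w_t\in\mathcal X$, which may be unsafe, and a scale $\mu_t\in[1,1/\gamma]$. The *center* $z_t=w_t/\mu_t$ is a mixture of the iterate and the baseline, and it is kept safe.

The parameters are an integer window $k\in[2,T]$ and step sizes $\eta_t>0$ of the form
$$1/\eta_t=\omega+\beta t,\qquad \omega\ge0,\qquad 0\le\beta\le\alpha/(8L).$$
From these we define
$$n_t=\min\{k,t\},\qquad p=\frac1{Lk^{1/3}},\qquad \theta_t=\frac{5\eta_t}{\gamma^2},\qquad \kappa_t=\frac{240\,\theta_t}{\gamma^2}.$$

### A. Conservative Exploration along Chords

In round $t$, the learner draws a lag $l_t\in\{0,\dots,n_t-1\}$. Each $l\ge1$ has probability $p/l$, and the remaining probability goes to $l=0$. This is possible because $\sum_{l\le k}1/l\le L-1$. The learner independently draws $\rho_t$ uniformly from $[0,1]$ and plays
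$$x_t=(1-\rho_t)z_t+\rho_tz_{t-l_t}.\tag{1}$$
We write $\Delta_t=\|x_t-z_t\|$. One such action gives information on $g_i(z_t)-g_i(z_{t-l_t})$ for all constraints at once.

### B. Constraint Estimation

An average of recent values is a stale estimate of $g_i(z_t)$. We correct it using the chords. For $s\le t$, define
$$\Gamma_{s,t}(l)=\frac lp\,\pi_{t-s+l}\,(z_s-z_{s-l})\quad\text{if }1\le l<n_t-(t-s),$$
and $\Gamma_{s,t}(l)=0$ otherwise. Since $n_t-(t-s)\le n_s$, every lag in this range can be drawn in round $s$.

With sums over the window $t-n_t<s\le t$, set
$$\hat g_{t,i}=\sum_s\Big(\frac{v_{s,i}}{n_t}+\langle h_{s,i},\Gamma_{s,t}(l_s)\rangle\Big),\tag{2}$$
$$V_t=\sum_s\Big(\|\Gamma_{s,t}(l_s)\|^2+\sum_{l=1}^{n_s-1}\frac pl\|\Gamma_{s,t}(l)\|^2\Big),$$
$$e_t=\frac1{n_t}\sum_s\Delta_s+\sigma\sqrt{\frac{2L}{n_t}}+\frac{pV_t}{2\kappa_t}+\frac{L\kappa_t}p.\tag{3}$$
The confidence width $e_t$ is observable and is the same for all constraints.

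### C. Descent with Memory

An alarm is raised when some constraint may be nearly active. The scale then increases, which moves the center toward the baseline and protects all constraints. The subgradient of one suspected constraint is used only to control the regret. Finally, the state is mixed with earlier states using the same weights $\pi_l$ that appear in the estimator.

**Algorithm 1: Safe-ChordGD**

Set $w_1=0$ and $\mu_1=1$. For $t=1,\dots,T$:

1. Set $z_t=w_t/\mu_t$.
2. **Alarm.** If $t=1$, set $r_1=0$ and $i_1=I_1=1$. Otherwise set
$$r_t=e_{t-1}+\|z_t-z_{t-1}\|,\qquad i_t\in\arg\max_i\hat g_{t-1,i},\qquad I_t=\mathbf 1\{\hat g_{t-1,i_t}+r_t>-2\theta_t\}.$$
3. **Play** the action (1), receive the feedback, and compute (2) and (3).
4. **Gradient step.** With $a_t=\nabla_t+\frac4\gamma I_th_{t,i_t}$ and $b_t=1-2I_t$, set
$$w_t'=\Pi_{\mathcal X}(w_t-\eta_ta_t),\qquad \mu_t'=\Pi_{[1,1/\gamma]}(\mu_t-\theta_tb_t).$$
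5. **Memory step.** For each of $\xi=w$ and $\xi=\mu$, set
$$\xi_{t+1}=\frac12\xi_t'+\frac12\xi_t+\frac14\sum_{l=1}^{n_t-1}\pi_l(\xi_{t-l}-\xi_t).\tag{4}$$

## IV. Main Results and Guarantees

We state the safety guarantee first, followed by the estimation guarantee, the regret bound and the lower bound. Assumptions 1–3 hold throughout. For any sequence $\xi$, define
$$q_t(\xi)=\sum_{l=1}^{n_t-1}\pi_l\|\xi_t-\xi_{t-l}\|^2.$$

**Theorem 1.** *Algorithm 1 is $\delta$-safe.*

**Discussion on Theorem 1.** Safety requires the confidence widths to be valid, but does not require them to be small. In particular, the suspected constraint $i_t$ need not be the one closest to violation.

**Proof Sketch (Details in Appendix B-B).** Without an alarm, the center has enough slack for one step. With an alarm, the increase in scale outweighs the gradient step. The memory step and the chords only form convex combinations of safe points.

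**Theorem 2.** *The event $\mathcal E$ that $|\hat g_{t,i}-g_i(z_t)|\le e_t$ for all $t$ and $i$ has probability at least $1-\delta/T$. Moreover,*
$$\mathbb E\sum_t(r_t+\Delta_t)\le3\,\mathbb E\sum_t\frac{q_t(z)}{\kappa_t}+2L^2k^{1/3}\sum_t\kappa_t+5\sigma T\sqrt{\frac Lk}.\tag{5}$$

**Discussion on Theorem 2.** The left side of (5) is the total price of uncertainty and exploration. Its bound depends on the trajectory only through $q_t(z)$, and on $m$ only through $L$.

**Proof Sketch (Details in Appendix B-A).** The conditional means of the corrections in (2) add up exactly to the staleness of the window average. The variance of the corrections scales as $1/p$, and the cost of exploration scales as $p\sqrt k$. Our choice of $p$ balances their contributions.

**Theorem 3.** *Let $k\in[2,T]$ be an integer.*

*(a) With $\eta_t=\gamma^3\sqrt{S/(LTk^{1/3})}$, Algorithm 1 satisfies*
$$\mathbb E\mathcal R_T\le C\gamma^{-3}L^{3/2}\Big(k^{1/6}\sqrt{ST}+\frac{\sigma T}{\sqrt k}\Big).$$

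*(b) If $\alpha>0$ and $P=0$, then with $\eta_t=8L/(\alpha t)$ it satisfies*
$$\mathbb E\mathcal R_T\le C\gamma^{-6}L^{4}\Big(\frac{k^{1/3}}\alpha+\frac{\sigma T}{\sqrt k}\Big).$$

**Discussion on Theorem 3.** A long window reduces the value noise but requires longer chords. For $\sigma=S=1$, the choice $k\asymp T^{3/4}$ in (a) gives $\widetilde O(T^{5/8})$.

**Proof Sketch (Details in Appendix B-C).** The regret is bounded by linear regrets for $w_t$ and $\mu_t$, a noise term, and a multiple of (5). The memory step contributes $-\sum_tq_t(z)/(8\theta_t)$, which cancels the first term of (5).

**Theorem 4.** *Let $\gamma,\delta\le1/8$ and $\sigma>0$. Let $k\in[1,T/S]$ be an integer, and put $d_0=\lceil128\ln(8T)\rceil$. Suppose that $m\ge T/k$ and $d\ge1+d_0T/(Sk)$. There is an action set on which every $\delta$-safe learner satisfies, for some instance,*
$$\mathbb E\mathcal R_T\ge c\min\Big\{\frac{\sigma T}{\sqrt k},\ k^{1/6}\sqrt{ST},\ \frac{Sk^{1/3}}\alpha\Big\}.$$
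*The losses are fixed in advance and may be revealed in full after each round. When $\alpha=0$, the losses are affine and the last term is omitted.*

**Discussion on Theorem 4.** These are the same terms as in Theorem 3. For $\sigma=S=1$ and $\alpha=0$, the bound $\Omega(T^{5/8})$ needs only $O(T^{1/4})$ constraints in dimension $O(T^{1/4}\log T)$.

**Proof Sketch (Details in Appendix B-D).** In each block of $k$ rounds, the loss draws the learner a distance $R$ in a new direction. A new constraint may have risen by about $\epsilon$ along the way. At the destination, its gradient does not show the rise, and $k$ noisy values cannot detect it. The learner can keep a slack of $\epsilon$, at cost $k\epsilon$. Otherwise it must step back about $R^2/\epsilon^2$ times to measure the slope, at cost about $R$ each time.

**Corollary 1.** *Fix $\gamma\le1/8$. Let $T^{-O(1)}\le\delta\le1/8$, $T\le m\le T^{O(1)}$ and $d\ge1+d_0T$. On the worst action set, the minimax expected regret of $\delta$-safe learners is*
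$$\widetilde\Theta\big(\sqrt{ST}+\sigma^{1/4}S^{3/8}T^{5/8}\big)\qquad\text{if }\alpha=0,$$
$$\widetilde\Theta\big(\min\{T^{5/8},\ \sqrt T+T^{2/5}\alpha^{-3/5}\}\big)\qquad\text{if }\alpha>0\text{ and }\sigma=S=1.$$

The proof is in Appendix B-E.

**Time Complexity.** A round of Algorithm 1 uses one projection onto $\mathcal X$ and $O(md+k(m+d+k))$ arithmetic operations.

**Remark 1.** Theorems 1–3 hold for all $m$ and $d$. We claim optimality only when $m$ and $d$ are as large as Theorem 4 requires. The powers of $\gamma$ and $L$ are not optimized.

## V. Conclusion

With many nonlinear constraints and noisy first-order feedback, safety raises the dimension-free regret of OCO from $\sqrt T$ to $T^{5/8}$. This rate is attained by exploring along chords of the learner's own trajectory and paying for the exploration with a memory step. Sufficiently strong convexity of the losses restores the rate $\sqrt T$. We have not determined the optimal dependence on the baseline margin.

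## Appendix A: Preliminaries

**Proposition 1** (cf. [18]). *Let $Y_s,B_s$ be finitely many bounded adapted variables with $|Y_s|\le B_s$. For fixed $\lambda>0$, with probability at least $1-2e^{-L}$,*
$$\Big|\sum_s(Y_s-\mathbb E_{s-1}Y_s)\Big|\le\frac\lambda2\sum_s\big(B_s^2+\mathbb E_{s-1}B_s^2\big)+\frac L\lambda.$$

*Proof.* For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Hence
$$\mathbb E_{s-1}e^{\pm\lambda Y_s-\lambda^2B_s^2/2}\le\exp\big(\pm\lambda\mathbb E_{s-1}Y_s+\lambda^2\mathbb E_{s-1}B_s^2/2\big).$$
Apply Markov's inequality to the two resulting supermartingales. ∎

**Proposition 2** (cf. [14]). *For real numbers $G_1,\dots,G_t$ and $1\le n\le t$,*
$$G_t-\frac1n\sum_{s=t-n+1}^tG_s=\sum_{j=1}^{n-1}\pi_j\sum_{s=t-j+1}^t(G_s-G_{t-j}).$$

*Proof.* Let $A_j$ be the average of the last $j$ numbers. The $j$th term on the right equals $A_j-A_{j+1}$, so the sum telescopes. ∎

## Appendix B: Supporting Results and Proofs

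**Lemma 1.** *Let $\mathcal K$ be a closed convex set of diameter at most $D$, and let $1/\eta_t=\omega+\beta t>0$ with $\omega,\beta\ge0$. Let $\xi_1\in\mathcal K$, and let $\xi_t$ follow (4) with $\xi_t'=\Pi_{\mathcal K}(\xi_t-\eta_ta_t)$, for arbitrary vectors $a_t$. For every sequence $u_t\in\mathcal K$ of path length at most $P$,*
$$\sum_t\langle a_t,\xi_t-u_t\rangle+\sum_t\frac{q_t(\xi)}{8\eta_t}\le\sum_t\frac{\eta_t}2\|a_t\|^2+L\Big(\omega D^2+\beta\sum_t\|\xi_t-u_t\|^2+\frac{2DP}{\eta_T}\Big).$$

*Proof.* Put $D_t=\|\xi_t-u_t\|^2$ and $u_{T+1}=u_T$. Equation (4) is the convex combination
$$\xi_{t+1}=\frac12\xi_t'+\frac12\Big(1-\sum_l\pi_l\Big)\xi_t+\frac12\sum_l\pi_l\frac{\xi_t+\xi_{t-l}}2,$$
where $1\le l<n_t$. The projection inequality and the parallelogram law give
$$\|\xi_t'-u_t\|^2\le D_t-2\eta_t\langle a_t,\xi_t-u_t\rangle+\eta_t^2\|a_t\|^2,$$
$$\Big\|\frac{\xi_t+\xi_{t-l}}2-u_t\Big\|^2=\frac{D_t+\|\xi_{t-l}-u_t\|^2}2-\frac{\|\xi_t-\xi_{t-l}\|^2}4.$$
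By convexity of the squared norm,
$$\eta_t\langle a_t,\xi_t-u_t\rangle+\frac{q_t(\xi)}8\le\frac{\eta_t^2}2\|a_t\|^2+\big(D_t-\|\xi_{t+1}-u_t\|^2\big)+\frac14\sum_l\pi_l\big(\|\xi_{t-l}-u_t\|^2-D_t\big).$$

Divide by $\eta_t$ and sum over $t\le T$. Replacing a comparator $u$ by $u'$ changes a squared distance by at most $2D\|u-u'\|$. By summation by parts, the first bracket therefore contributes at most
$$Z:=\omega D^2+\beta\sum_tD_t+2DP/\eta_T.$$

Now fix a lag $l<k$. In $\sum_{t=l+1}^T(D_{t-l}-D_t)/\eta_t$, the coefficient of $D_s$ is at most $\omega+2\beta l$ for $s\le l$, and at most $\beta l$ for $s>l$. Also $\sum_{t>l}\|u_t-u_{t-l}\|\le lP$. So the bracket for lag $l$ contributes at most $2lZ$.

Since $\sum_{l<k}l\pi_l\le\ln k$, the total contribution is at most $(1+\frac12\ln k)Z\le LZ$. ∎

For the next lemma, define
$$\zeta_t=\frac4\gamma I_t(\bar h_{t,i_t}-h_{t,i_t}),\qquad \psi_t(x)=\langle\zeta_t,x-w_t\rangle+\frac\alpha8\|x-w_t\|^2.$$
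Let $\chi_t=8/\gamma$ if $t=1$ or $\mathcal E$ fails, and let $\chi_t=0$ otherwise.

**Lemma 2.** *For every $t$ and every $u\in\mathcal C$,*
$$\begin{aligned}f_t(x_t)-f_t(u)\le{}&\Big[\langle a_t,w_t-u\rangle-\frac\alpha8\|w_t-u\|^2\Big]+\Big(2b_t-\frac12\Big)(\mu_t-1)\\&-\psi_t(u)+\frac{10}{\gamma^2}(\theta_t+r_t+\Delta_t)+\chi_t.\end{aligned}$$

*Proof.* We have $\|x_t-w_t\|\le\min\{1,\mu_t-1+\Delta_t\}$ and $\|x_t-u\|^2\ge\frac12\|w_t-u\|^2-\|x_t-w_t\|^2$. Strong convexity and $\alpha\le1$ then give
$$f_t(x_t)-f_t(u)\le\langle\nabla_t,w_t-u\rangle-\frac\alpha4\|w_t-u\|^2+\frac32(\mu_t-1+\Delta_t).$$
Write $\bar h=\bar h_{t,i_t}$, so that $\nabla_t=a_t+\zeta_t-\frac4\gamma I_t\bar h$. Since $\frac32-4I_t=2b_t-\frac12$, it suffices to prove the following when $I_t=1$:
$$4(\mu_t-1)-\frac4\gamma\langle\bar h,w_t-u\rangle\le\frac8{\gamma^2}(\theta_t+r_t+\Delta_t)+\chi_t.\tag{6}$$
The left side is always at most $8/\gamma$, so we may assume that $t\ge2$ and $\mathcal E$ holds.

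Write $g=g_{i_t}$ and $\tau=2(\theta_t+r_t+\Delta_t)$. The alarm implies
$$g(z_t)\ge\hat g_{t-1,i_t}-r_t>-2\theta_t-2r_t.$$
Hence, for every $x\in\mathcal X$,
$$\langle\bar h,z_t-x\rangle\ge g(x_t)-g(x)-\Delta_t\ge-\tau-g(x).$$
Apply this with $x=u$ and with $x=0$ to obtain
$$\langle\bar h,w_t-u\rangle=\langle\bar h,z_t-u\rangle+(\mu_t-1)\langle\bar h,z_t\rangle\ge\gamma(\mu_t-1)-\mu_t\tau.$$
Since $\mu_t\le1/\gamma$, this proves (6). ∎

We also use the following elementary bound, valid for $w,w'\in\mathcal X$ and $\mu,\mu'\ge1$:
$$\|w/\mu-w'/\mu'\|\le\|w-w'\|+|\mu-\mu'|.\tag{7}$$

### A. Proof of Theorem 2

*Validity of the widths.* Fix $t$ and $i$, and put $G_s=g_i(z_s)$. The restriction of $g_i$ to a chord is convex and Lipschitz. At almost every point of the chord, every subgradient of $g_i$ yields the derivative of this restriction. Integrating over $\rho_s$ gives
$$\mathbb E_{s-1}\big[\langle h_{s,i},z_s-z_{s-l}\rangle\mid l_s=l\big]=G_s-G_{s-l}.$$
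Let $Y_s=\langle h_{s,i},\Gamma_{s,t}(l_s)\rangle$. Substituting $j=t-s+l$ and using Proposition 2, we get
$$\sum_s\mathbb E_{s-1}Y_s=\sum_s\sum_{l=1}^{n_t-1-(t-s)}\pi_{t-s+l}(G_s-G_{s-l})=G_t-\frac1{n_t}\sum_sG_s,$$
where $s$ ranges over the window of $t$. Therefore
$$\hat g_{t,i}-G_t=\frac1{n_t}\sum_s\big(g_i(x_s)-G_s\big)+\frac1{n_t}\sum_s\big(v_{s,i}-g_i(x_s)\big)+\sum_s(Y_s-\mathbb E_{s-1}Y_s).$$
We bound the three terms in absolute value.

- The first is at most $n_t^{-1}\sum_s\Delta_s$.
- The second is at most $\sigma\sqrt{2L/n_t}$, except with probability $2e^{-L}$.
- The third is at most the sum of the last two terms of (3), except with probability $2e^{-L}$. This is Proposition 1 with $B_s=\|\Gamma_{s,t}(l_s)\|$ and $\lambda=p/\kappa_t$.

A union bound gives $\Pr(\mathcal E^c)\le4mTe^{-L}\le\delta/T$.

*Sum of the widths.* Write $q_t=q_t(z)$. For $t\ge2$ we have $n_t\ge2$, so
$$\|z_t-z_{t-1}\|\le\sqrt{2q_t}\le\frac{q_t}{\kappa_t}+\frac{\kappa_t}2.\tag{8}$$

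In $\sum_t(e_t+\Delta_t)$, each $\Delta_s$ has coefficient at most $1+\sum_{j\le k}1/j\le L$. By Cauchy–Schwarz and $l^{-2}\le2\pi_l$,
$$L\,\mathbb E_{s-1}\Delta_s=\frac{Lp}2\sum_{l=1}^{n_s-1}\frac{\|z_s-z_{s-l}\|}l\le k^{1/6}\sqrt{\frac{q_s}2}\le\frac{q_s}{\kappa_s}+\frac{k^{1/3}\kappa_s}8.\tag{9}$$

For the variance term, let $1\le l<s\le t$ and $j=t-s+l$. The form of the step sizes gives $\kappa_s/\kappa_t\le t/s\le j/l$. Also,
$$\sum_{j\ge l}j\pi_j^2\le\frac1{l+1}\sum_{j\ge l}\pi_j=\pi_l.$$
The two parts of $V_t$ have equal expectations, so
$$\mathbb E\sum_t\frac{pV_t}{2\kappa_t}\le\mathbb E\sum_s\sum_{l=1}^{n_s-1}\|z_s-z_{s-l}\|^2\sum_{t=s}^T\frac{l\,\pi_{t-s+l}^2}{\kappa_t}\le\mathbb E\sum_s\frac{q_s}{\kappa_s}.\tag{10}$$

Finally, $L\kappa_t/p=L^2k^{1/3}\kappa_t$ and $\sum_tn_t^{-1/2}\le2\sqrt k+T/\sqrt k\le3T/\sqrt k$. Combining these with (8)–(10) proves (5). ∎

### B. Proof of Theorem 1

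Assume $\mathcal E$. We show by induction that $z_t\in\mathcal C$, starting from $z_1=x_b$. Suppose that $z_1,\dots,z_t\in\mathcal C$, and put $z_t'=w_t'/\mu_t'$. Since $\|a_t\|\le5/\gamma$, we have $\|w_t'-w_t\|\le\gamma\theta_t$. There are three cases.

1. If $I_t=0$, then $g_i(z_t)\le\hat g_{t-1,i}+r_t\le-2\theta_t$ for all $i$. By (7), $\|z_t'-z_t\|\le2\theta_t$.
2. If $I_t=1$ and $\mu_t'=1/\gamma$, then $\|z_t'\|\le\gamma$, while $g_i(0)\le-\gamma$ for all $i$.
3. Otherwise $\mu_t'=\mu_t+\theta_t$. Lipschitz continuity and convexity give, for all $i$,
$$g_i(z_t')\le g_i(w_t/\mu_t')+\frac{\gamma\theta_t}{\mu_t'}\le\frac{\mu_tg_i(z_t)+\theta_tg_i(0)+\gamma\theta_t}{\mu_t'}\le0.$$

In each case $z_t'\in\mathcal C$.

Equation (4) applies the same convex weights to $w$ and to $\mu$. Hence $z_{t+1}$ is a convex combination of $z_t',z_t,\dots,z_1$, in which each weight is multiplied by the corresponding scale and then normalized. Thus $z_{t+1}\in\mathcal C$. By (1), every action lies in $\mathcal C$. ∎

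### C. Proof of Theorem 3

Sum Lemma 2 over $t$ with $u=u_t$. We bound the first three terms on every sample path, uniformly over comparator sequences.

*The iterate.* Lemma 1 and $L\beta\le\alpha/8$ bound the sum of the first terms by
$$\frac{25}{2\gamma^2}\sum_t\eta_t+L\Big(\omega+\frac{2P}{\eta_T}\Big)-\sum_t\frac{q_t(w)}{8\eta_t}.$$

*The scale.* Apply Lemma 1 on $[1,1/\gamma]$ with the constant comparator 1 and with $1/\theta_t=\gamma^2(\omega+\beta t)/5$. Its quadratic term is
$$\frac{L\beta\gamma^2}5\sum_t(\mu_t-1)^2\le\frac14\sum_t(\mu_t-1).$$
Multiplying the resulting inequality by 2 gives
$$\sum_t\Big(2b_t-\frac12\Big)(\mu_t-1)\le\sum_t\theta_t+L\omega-\sum_t\frac{q_t(\mu)}{4\theta_t}.$$

*The noise.* As in [19], we introduce an auxiliary sequence. Let $\tilde w_t\in\mathcal X$ follow the recursion of Lemma 1 from $\tilde w_1=0$, with steps $\eta_t$ and gradients $\nabla\psi_t(\tilde w_t)$. These gradients have norm at most $9/\gamma$, and
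$$\psi_t(\tilde w_t)-\psi_t(u)=\langle\nabla\psi_t(\tilde w_t),\tilde w_t-u\rangle-\frac\alpha8\|\tilde w_t-u\|^2.$$
Lemma 1 therefore yields
$$-\sum_t\psi_t(u_t)\le-\sum_t\psi_t(\tilde w_t)+\frac{81}{2\gamma^2}\sum_t\eta_t+L\Big(\omega+\frac{2P}{\eta_T}\Big).$$
The quantities $w_t,\tilde w_t,I_t,i_t$ are determined before round $t$. Hence $\mathbb E_{t-1}\zeta_t=0$ and $\mathbb E\psi_t(\tilde w_t)\ge0$.

*Cancellation.* By (7), $q_t(z)\le2q_t(w)+2q_t(\mu)$. Since $\theta_t\ge2\eta_t$,
$$\frac{q_t(w)}{8\eta_t}+\frac{q_t(\mu)}{4\theta_t}\ge\frac{q_t(z)}{8\theta_t}=\frac{10}{\gamma^2}\cdot\frac{3q_t(z)}{\kappa_t}.$$
Take the supremum over comparators, take expectations, and apply (5). The terms involving $q_t$ have a nonpositive sum, and $\mathbb E\sum_t\chi_t\le16/\gamma$. We obtain
$$\mathbb E\mathcal R_T\le3L\omega+\frac{4LP}{\eta_T}+\frac{CL^2k^{1/3}}{\gamma^6}\sum_t\eta_t+\frac{50\sigma T}{\gamma^2}\sqrt{\frac Lk}+\frac{16}\gamma.$$
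For (a), substitute $\beta=0$ and the stated constant step. For (b), use $\omega=P=0$ and $\sum_t\eta_t\le8L^2/\alpha$. ∎

### D. Proof of Theorem 4

*Parameters.* Set $K=\lfloor T/(Sk)\rfloor$ and $N=SK$, so that $T/2\le Nk\le T$. Define
$$\epsilon=\frac1{2304\,T}\min\Big\{\frac{\sigma T}{\sqrt k},\ k^{1/6}\sqrt{ST},\ \frac{Sk^{1/3}}\alpha\Big\},\qquad R=6\epsilon k^{1/3}.$$
Since $KR^2\le36\epsilon^2T/(Sk^{1/3})$, these choices give
$$k\epsilon^2\le\frac{\sigma^2}{36},\qquad KR^2\le\frac1{16},\qquad \alpha KR^2\le\frac\epsilon{64},\qquad \epsilon\le\frac R6.\tag{11}$$

*Action set.* Let $\mathcal X$ be the product of $K$ balls of radius $R$, each centered at the origin of $\mathbb R^{d_0}$, and the interval $[-1/2,0]$. Its diameter is less than 1. Denote the last coordinate of $x$ by $y$ and the corresponding unit vector by $\mathbf e$. The baseline is $x_b=-\mathbf e/2$. Surplus coordinates are fixed at zero, and surplus constraints are identically $-1$.

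For $j\le N$, let $\nu_j$ be a random unit vector supported on the ball whose index is congruent to $j$ modulo $K$. Its entries there are uniform on $\{\pm d_0^{-1/2}\}$, and all entries of all these vectors are independent. Put
$$U_j(x)=\langle\nu_j,x\rangle/R\in[-1,1].$$

*Constraints.* Let $\phi(a)=0$ for $a\le0$, $\phi(a)=4a^2$ on $[0,1/8]$, and $\phi(a)=a-1/16$ for $a\ge1/8$. The *null instance* has the constraints
$$g_j(x)=\tfrac12\big(y+\epsilon\,\phi(U_j(x)-\tfrac34)\big),\qquad j\le N.$$
*Alternative $j$* replaces $g_j$, and no other constraint, by
$$\tilde g_j(x)=\tfrac12\big(y+\epsilon\,\phi(U_j(x)-\tfrac18)\big).$$
All these functions are convex, smooth and 1-Lipschitz, and they equal $-1/4$ at $x_b$.

*Feedback.* Values are observed with independent $\mathcal N(0,\sigma^2)$ noise. If $U_j(x)\le1/8$, the gradient feedback for constraint $j$ is the exact gradient $\mathbf e/2$. Otherwise it is $(\mathbf e+\varsigma\nu_j)/2$, where $\varsigma\in\{\pm1\}$ is a fresh sign with mean $(\epsilon/R)\phi'$. Here $\phi'$ is evaluated at the argument used by the constraint in force. Assumption 3 holds in every instance.

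*Losses and comparator.* Divide the first $Nk$ rounds into $N$ blocks of length $k$. In block $j$, every instance has the loss
$$f_t(x)=\tfrac14\big(-y+R(1-U_j(x))\big)+\tfrac\alpha2\|x\|^2.$$
This loss is nonnegative, and its gradient has norm at most $\sqrt2/4+\sqrt5/4<1$.

Divide the blocks into $S$ groups of $K$ consecutive blocks. During a group $\mathcal G$, use the comparator
$$u=R\sum_{j\in\mathcal G}\nu_j-\frac{3\epsilon}{16}\mathbf e.$$
It is safe in the null instance because $\phi(1/4)=3/16$. The resulting sequence has path length at most $S-1$. Since $\|u\|^2\le2KR^2$, (11) gives
$$4f_t(u_t)\le\frac{3\epsilon}{16}+4\alpha KR^2\le\frac\epsilon4.\tag{12}$$
After the last block, keep the last comparator $u$ and use the loss $\frac\alpha2\|x-u\|^2$. These rounds contribute nonnegative regret.

Below, $\Pr_0$ and $\Pr_j$ denote the laws under the null instance and alternative $j$, including the draw of the directions.

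*Step 1: a cheap block is unsafe under the alternative.* Let $F_j$ be the event that the sum of $4f_t(x_t)$ over block $j$ is less than $5\epsilon k/8$. Call a round of this block a *probe* if $U_j(x_t)\le7/8$. A probe has $4f_t(x_t)\ge R/8\ge5\epsilon/8$. Thus, on $F_j$, the block has fewer than $M:=5\epsilon k/R$ probes.

On $F_j$, some round of the block has $4f_t(x_t)<5\epsilon/8$. In that round $U_j(x_t)>7/8$ and $y_t>-5\epsilon/8$. Since $\phi(3/4)=11/16$, it follows that $\tilde g_j(x_t)>0$. Safety therefore gives $\Pr_j(F_j)\le1/8$.

*Step 2: the direction is hidden before its block.* We use a standard random-direction argument, as in [20]. Let $H_j$ be the event that $U_j(x_t)\le1/8$ in all rounds before block $j$.

Run a copy of the learner with the same randomness, but with constraint $j$ replaced by $y/2$ and its gradient feedback replaced by $\mathbf e/2$. The actions of the copy before block $j$ are independent of $\nu_j$. They agree with the real actions up to and including the first action with $U_j>1/8$. Hoeffding's inequality and a union bound give
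$$\Pr_0(H_j^c)\le Te^{-d_0/128}\le1/8.$$

*Step 3: the two instances are hard to distinguish.* Stop the interaction immediately after the first of the following actions, before its feedback is given:

- an action with $U_j>1/8$ before block $j$;
- an action that brings the number of probes in block $j$ to at least $M$;
- the last action of block $j$.

The event $F_j\cap H_j$ is determined by the directions and the stopped transcript. We bound the Kullback–Leibler divergence between their joint laws under $\Pr_0$ and $\Pr_j$ by the chain rule.

Feedback before block $j$ has the same law in both instances. Within the block, $|g_j-\tilde g_j|\le\epsilon/2$, so each value contributes at most $\epsilon^2/(8\sigma^2)$.

If $U_j>7/8$, both arguments of $\phi'$ exceed $1/8$, so the gradient laws coincide. They can therefore differ only at probes. Two signs with means $a,b\in[0,\epsilon/R]$ have divergence at most
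$$\frac{(a-b)^2}{1-b^2}\le\frac{2\epsilon^2}{R^2}.$$
Fewer than $M$ probes receive feedback. By (11) and the definition of $R$, the total divergence is at most
$$\frac{k\epsilon^2}{8\sigma^2}+\frac{10k\epsilon^3}{R^3}\le\frac1{288}+\frac{10}{216}<\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Hence
$$\Pr_0(F_j)\le\Pr_0(H_j^c)+\Pr_j(F_j)+\tfrac14\le\tfrac12.$$

*Step 4: summing over blocks.* The losses are nonnegative. By Step 3 and (12), the expected regret in each block of the null instance is at least
$$\frac14\Big(\frac12\cdot\frac{5\epsilon k}8-\frac{\epsilon k}4\Big)=\frac{\epsilon k}{64}.$$
The total is at least $\epsilon T/128$. Some fixed choice of the directions attains at least this average. ∎

### E. Proof of Corollary 1

Choices of $k$ are rounded into the permitted ranges, which changes only constants.

*Convex losses.* If $\sigma^2T\ge S$, take $k\asymp(\sigma^2T/S)^{3/4}$ in Theorems 3(a) and 4. Both $k^{1/6}\sqrt{ST}$ and $\sigma T/\sqrt k$ then have order $\sigma^{1/4}S^{3/8}T^{5/8}$, which is at least $\sqrt{ST}$.

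If $\sigma^2T<S$, take $k=2$ to obtain $\widetilde O(\sqrt{ST})$. This rate is necessary even with inactive constraints [21]. Indeed, take losses $\pm x$ on $[-1/2,1/2]$ with independent uniform signs, and choose the best constant comparator on each of $S$ nearly equal segments. Khintchine's inequality gives expected regret $\Omega(\sqrt{ST})$.

*Strongly convex losses.* Let $\sigma=S=1$.

- If $\alpha\le T^{-3/8}$, Theorems 3(a) and 4 with $k\asymp T^{3/4}$ give the rate $T^{5/8}$.
- If $T^{-3/8}\le\alpha\le T^{-1/6}$, Theorems 3(b) and 4 with $k\asymp(\alpha T)^{6/5}$ give the rate $T^{2/5}\alpha^{-3/5}$.
- If $\alpha\ge T^{-1/6}$, Theorem 3(b) with $k=T$ gives $\widetilde O(\sqrt T)$.

It remains to prove the lower bound in the last case. Take $\mathcal X=[-1/2,0]$, $x_b=-1/2$ and $f_t(y)=-y/4+\alpha y^2/2$. Compare the constraints $y/2$ and $(y+\epsilon)/2$, where $\epsilon=1/(4\sqrt T)$, with exact gradients and standard Gaussian value noise.

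The divergence between the two transcripts is $T\epsilon^2/8=1/128$. By safety under the second constraint and Pinsker's inequality, all actions satisfy $y_t\le-\epsilon$ with probability at least $1/2$ under the first. The expected regret against the safe point $y=0$ is then at least $\epsilon T/8=\sqrt T/32$. ∎
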